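\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\ga}{\operatorname{ga}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sn}[1]{\|#1\|_{\circ}}

\begin{document}
\title{Small deviation rates of discrete copulas \\
are Brownian above the logarithmic scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z_n(\Delta)$ be the number of permutations of $n$ symbols whose discrete
copula is uniformly within $\Delta$ of the product copula $ab/n$.
We prove that, if $\Delta \le \sqrt n$ and $\Delta/\log n \to \infty$, then
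$\log(Z_n(\Delta)/n!)$ is asymptotic to the logarithm of the probability that a
bridged Brownian sheet stays within $\Delta/\sqrt n$ of zero.
The scale $\log n$ cannot be lowered: by Schmidt's theorem, $Z_n(t\log n)$
eventually vanishes for $t$ below a threshold $t_\ast>0$.
For fixed $t > t_\ast$ we prove that $Z_n(t \log n) = (n!)^{s(t)+o(1)}$,
where $s$ is concave and $1 - s(t) \sim \kappa/t^2$ as $t \to \infty$,
for a constant $\kappa>0$.
\end{abstract}

\section{Introduction}
\label{sect:intro}

The \textit{discrete copula} of a permutation $\sigma$ of $\{1,\ldots,n\}$
is the matrix
\[ C_{a,b} = \#\{ j \le b : \sigma(j) \le a \}, \qquad 0 \le a, b \le n. \]
Its average over all permutations is the \textit{product copula} $ab/n$. Put
\[ D_{a,b} = C_{a,b} - \frac{ab}{n}, \qquad
\disc\sigma = \max_{a,b} |D_{a,b}|, \qquad
Z_n(\Delta) = \#\{\sigma : \disc\sigma \le \Delta\}. \]
Up to a bounded error, $\disc\sigma$ is the unnormalized star discrepancy of the
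$n$ points $(\sigma(j)/n, j/n)$.

The \textit{bridged Brownian sheet}, or Brownian pillow, is the continuous
centered Gaussian process $f$ on $[0,1]^2$ with covariance
$(u\wedge u' - uu')(v\wedge v' - vv')$. Write
\[ \Lambda(r) = -\log \Pr\left[ \|f\|_{C^0} \le r \right]. \]
Freire, Saldanha and Tomei \cite{FST} show that $D/\sqrt n$ approaches $f$ for a
uniformly random permutation. They deduce (their Corollary 6.1) that
$Z_n(r\sqrt n)/n!$ tends to $e^{-\Lambda(r)}$ for fixed $r$.
How fast may $r$ shrink with $n$ before the sheet stops counting copulas?

There is one obvious obstruction. By Schmidt's theorem \cite{Sch}, every
permutation has discrepancy at least $c\log n$ (see also \cite{Coo}).
Now Talagrand's theorem \cite{Tal} gives $\Lambda(r)\asymp r^{-2}\log^3(1/r)$
for small $r$. Hence the predicted number $n!\,e^{-\Lambda(\Delta/\sqrt n)}$ drops
below $1$ just when $\Delta$ has order $\log n$.
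Our main result explains this coincidence: at the level of exponents,
the prediction is correct all the way to that scale.

\begin{thm}
\label{theo:main}
There is an absolute constant $t_0$ with the following property.
If $n\ge2$, $t \ge t_0$ and $\Delta = t\log n \le \sqrt n$, then
\[ \left| \log\frac{n!}{Z_n(\Delta)} - \Lambda\Big(\frac{\Delta}{\sqrt n}\Big) \right|
\le t^{-1/50}\, \Lambda\Big(\frac{\Delta}{\sqrt n}\Big). \]
\end{thm}

The exponent $1/50$ is not optimized.
On the logarithmic scale itself, the count is governed by an entropy function.

\begin{thm}
\label{theo:entropy}
The limit $t_\ast = \lim_n \min_\sigma \disc\sigma/\log n$ exists and lies in
$(0,\infty)$, and there is a constant $\kappa\in(0,\infty)$ such that the
following hold.
\begin{enumerate}[(a)]
\item For every fixed $t > t_\ast$ we have $Z_n(t\log n) = (n!)^{s(t)+o(1)}$,
where the function $s:(t_\ast,\infty)\to(0,1)$ is concave and strictly increasing.
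\item As $t\to\infty$, we have $s(t) = 1-\kappa t^{-2} + O(t^{-2-1/50})$.
\item If $\Delta/\log n\to\infty$ and $\Delta/\sqrt n\to0$, then
\[ Z_n(\Delta) = n!\,\exp\left( -(\kappa+o(1))\,\frac{n}{\Delta^2}
\log^3\frac{n}{\Delta^2} \right). \]
\end{enumerate}
\end{thm}

The proof identifies $\kappa$ as $\lim_{r\to0} r^2\Lambda(r)/\log^3(r^{-2})$.
We do not determine the numerical value of $\kappa$ or of $t_\ast$.

\medskip

The one-parameter model for Theorem \ref{theo:main} is Mogul'skii's theorem on
random walks in a strip \cite{Mog}. In two parameters one might try a strong
approximation such as that of \cite{CL}, whose error is
$O((x+\log n)\log n)$ outside an event of probability $e^{-x}$.
But $x$ must exceed $\Lambda(\Delta/\sqrt n)$, so this route stops near
$\Delta=n^{1/3}$.
At the other end of the range, the closest counting results that we know concern
nets. When $n$ is a power of $2$ there are exactly $n^{n/2}$ binary nets, and all
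have discrepancy $O(\log n)$ (see \cite{BF} and \cite[Lemma 3.2]{WY}).
Nets in larger bases, with the usual bound on their discrepancy, give an exponent
$1-O(1/\log t)$. We know of no earlier upper bound of the form $(n!)^{1-c}$.
The theorems of Schmidt and Talagrand have long been known to admit parallel
proofs by Riesz products \cite{Bil}, and \cite{BF} ties the underlying inequality
to nets. Talagrand's theorem was recently extended to all dimensions \cite{BNU};
we need only the planar case.

\medskip

Section \ref{sect:dyadic} describes a permutation by a tree of random walks, and
the sheet by a tree of Brownian motions.
Section \ref{sect:lower} proves the lower bound for $Z_n$ by making the walks follow
a prescribed Gaussian sample.
The upper bound is harder, because the relevant boxes contain about $t^2$ points
while the discrepancy controls them only up to $t\log n$.
Section \ref{sect:local} shows that most such boxes nevertheless contain nearly the
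right number of points.
Section \ref{sect:upper} completes the proof of Theorem \ref{theo:main} with a
coupling whose error need not be small, but can be described with few bits.
Theorem \ref{theo:entropy} is proved in Section \ref{sect:entropy}.
Section \ref{sect:birkhoff} shows that, for Birkhoff copulas, the corresponding
prediction fails at one or both of two polynomial scales.

\section{Dyadic coordinates}
\label{sect:dyadic}

We use three facts about a centered Gaussian measure and closed symmetric convex
sets. The measure is log-concave. Translating such a set does not increase its
measure (Anderson's inequality \cite{And}). Any two such sets are nonnegatively
correlated (the Gaussian correlation inequality, proved by Royen \cite{Roy}).
Implied constants are absolute unless we say otherwise.

\begin{lem}
\label{lem:Lambda}
For $0<r\le1$ and $|\epsilon|\le1/4$,
\[ \Lambda(r)\asymp r^{-2}\log^3(e/r), \qquad
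\Lambda((1+\epsilon)r) = (1+O(|\epsilon|))\,\Lambda(r). \]
\end{lem}

\begin{proof}
Talagrand \cite{Tal} proved that the unbridged sheet $f_\ast$ satisfies
$-\log\Pr[\|f_\ast\|\le r]\asymp r^{-2}\log^3(1/r)$ as $r\to0$. We may write
\[ f_\ast(u,v) = f(u,v) + u\beta_1(v)+v\beta_2(u)+uvg, \]
where $\beta_1,\beta_2$ are Brownian bridges, $g$ is standard normal, and all four
are independent. Then $\|f\|\le4\|f_\ast\|$ and
$\Pr[\|f_\ast\|\le2r]\ge e^{-\Lambda(r)-O(r^{-2})}$.
This gives the first estimate for small $r$, and monotonicity extends it to
$(0,1]$. By log-concavity, the decreasing function $\Lambda$ is convex.
Its Lipschitz constant on $[3r/4,\infty)$ is therefore at most
$4\Lambda(r/2)/r=O(\Lambda(r)/r)$.
\end{proof}

Until the end of Section \ref{sect:upper}, let $n,t,\Delta$ be as in Theorem
\ref{theo:main}, with $t_0$ large; this forces $n$ to be large too.
Put $r=\Delta/\sqrt n$, $\Lambda=\Lambda(r)$ and
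\[ m=\lceil\log_2n\rceil,\qquad V=nm,\qquad h=\lceil t^{0.975}\rceil. \]
Let $A$ be the power of $2$ in $[t^{1.9},2t^{1.9})$. Thus
$mh=O(t^{-1/40}\Delta)$ and $h^2/A\asymp t^{1/20}$.
Lemma \ref{lem:Lambda} gives
$\Lambda\asymp Vt^{-2}(\log(e/r)/\log n)^3$.
Since $\sqrt n/\log n=t/r$, we have $\log n=O(\log t\cdot\log(e/r))$. Hence
\begin{equation}
\label{eq:size}
\Lambda=O(Vt^{-2}),\qquad Vt^{-2}=O(\Lambda\log^3t),\qquad
\Lambda\ge\Lambda(1)>0.
\end{equation}
Call a quantity \textit{negligible} if it is $O(\Lambda\, t^{-1/40}\log^4t)$.
For instance, $Vt^{-2.025}\log t$ and $t^{-0.4}$ are negligible.
It suffices to prove that $\log(n!/Z_n(\Delta))-\Lambda$ is negligible.

\medskip

A dyadic interval $I\subseteq[0,1)$ has \textit{level} $i$ if $|I|=2^{-i}$.
Its left and right halves are $I^+$ and $I^-$, and $\varphi_I$ is the tent function
of height $1/2$ with base $I$.
Let $\cT$ consist of the intervals of levels $0,\ldots,m-1$; there are fewer than
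$2n$ of them. The intervals of level $m$ are the \textit{leaves}.
For a family $u=(u_I)_{I\in\cT}$ of functions of one variable, and a function $g$ of
two variables, put
\[ \Phi u(x,y)=\sum_{I\in\cT}\varphi_I(x)u_I(y),\qquad
\sn{g}=\sup_{x\in[0,1]}\ \max_{b=0,\ldots,n}\Big|g(x,b)-\frac bn g(x,n)\Big|. \]
If every $|u_I|$ is at most $\beta$, then $|\Phi u|\le m\beta/2$ and
$\sn{\Phi u}\le m\beta$.

Let $U_1,\ldots,U_n$ be independent and uniform in $[0,1)$, and let $\sigma(j)$ be
the rank of $U_j$. Then $\sigma$ is uniform, and it is independent of the set
$\{U_1,\ldots,U_n\}$. Let $n_I$ be the number of $U_j$ in $I$, and define
\begin{gather*}
F(x,b)=\#\{j\le b:U_j<x\},\\
S_I(b)=\#\{j\le b:U_j\in I^+\}-\#\{j\le b:U_j\in I^-\}.
\end{gather*}
We have $F(x,b)=C_{a,b}$ with $a=F(x,n)$, so $\disc\sigma=\sn F$.
The function $xb+\Phi S(x,b)$ is the linear interpolation of $F(\cdot,b)$ between
multiples of $2^{-m}$. Consequently
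\begin{equation}
\label{eq:disc}
\big|\disc\sigma-\sn{\Phi S}\big|\le2\max_{I\text{ leaf}}n_I.
\end{equation}

Let $Q$ be a power of $2$ and let $I\in\cT$ have level $i$.
The \textit{$Q$-cells} above $I$ are the nonempty rectangles
\[ R=I\times J,\qquad J=\big(qQ2^i,(q+1)Q2^i\big]\cap(0,n],\qquad q=0,1,\ldots. \]
Such a cell is \textit{complete} if its area is $Q$.
Write $N(R)$ for the number of points $(U_j,j)$ in a rectangle $R$.
A \textit{cell}, without qualification, is an $A$-cell, and the \textit{nodes} of $I$
are the multiples of $A2^i$ in $[0,n]$.
The number $L$ of complete cells is at most $V/A$, and there are at most $V$ cells
in all.

\medskip

For each dyadic interval $I$, of any level, let $W_I$ be an independent Brownian
motion with $\EE\, W_I(y)^2=|I|y$. The sum $K(x,y)=\sum_I\varphi_I(x)W_I(y)$ over all
levels has covariance $(x\wedge x'-xx')(y\wedge y')$; it is a Kiefer process.
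We may therefore take
\[ f(x,v)=n^{-1/2}\big(K(x,nv)-vK(x,n)\big). \]
For $I\in\cT$, let $G_I(y)$ be the value of $W_I$ at the last node of $I$ not
exceeding $y$. For a complete cell $R=I\times J$, let $\xi_R$ be the increment of $W_I$
over $J$. The $\xi_R$ are independent with variance $A$, and $G$ is a linear function
of $\xi\in\RR^L$.

The Gaussian substitute for $N(I\times(0,y])$ is defined, at the nodes of each
interval, by
\[ \nu_{[0,1)}(y)=y,\qquad \nu_{I^\pm}(y)=\tfrac12\big(\nu_I(y)\pm G_I(y)\big). \]
Note that every node of $I^\pm$ is a node of $I$.
For a complete cell $R=I\times J$, let $\nu_R$ be the increment of $\nu_I$ over $J$.
Then $\nu_R-A$ is a linear function of $\xi$, with variance
$\sum_{I'\supsetneq I}(|I|/|I'|)^2|I'||J|\le A$.
Call $\xi$ \textit{tame} if $|\xi_R|\le h$ and $|\nu_R-A|\le h$ for every complete cell.
In that case
\begin{equation}
\label{eq:tame}
|G_I|\le hn|I|/A.
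\end{equation}

\begin{lem}
\label{lem:truncate}
If $\Delta'=\Delta+O(mh)$, then both
\[ -\log\Pr[\sn{\Phi G}\le\Delta']\quad\text{and}\quad
-\log\Pr[\sn{\Phi G}\le\Delta',\ \xi\text{ tame}] \]
differ from $\Lambda$ by negligible quantities.
\end{lem}

\begin{proof}
Let $\Omega$ be the event that $\xi$ is tame, that $|W_I-G_I|\le h$ on $[0,n]$ for all
$I\in\cT$, and that $|\sum_{I'\subseteq I}\varphi_{I'}W_{I'}|\le h$ on $I\times[0,n]$
for every leaf $I$. The last sum is a reparametrized Kiefer process run for time
$n2^{-m}\le1$, so its supremum has a Gaussian tail.
Treating cells and leaves one at a time, we write $\Omega$ as an intersection of $O(V)$
symmetric convex events, each failing with probability $O(e^{-h^2/2A})$.
The correlation inequality gives $\Pr[\Omega]\ge\exp(-Vt^{-3})$.

On $\Omega$ we have $|K-\Phi G|\le mh/2+h$. Also
$\Phi G(x,y)=\Phi G(x,\lfloor y\rfloor)$, and $|\Phi G(x,n)|\le n$ by \eqref{eq:tame}.
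So $\sqrt n\|f\|$ and $\sn{\Phi G}$ differ by at most $2mh$ on $\Omega$.
With $r_\pm=(\Delta'\pm2mh)/\sqrt n$, two more uses of the correlation inequality give
\[ \Pr[\Omega]\,e^{-\Lambda(r_-)}\le\Pr[\sn{\Phi G}\le\Delta',\ \xi\text{ tame}]
\le\Pr[\sn{\Phi G}\le\Delta']\le\frac{e^{-\Lambda(r_+)}}{\Pr[\Omega]}. \]
Since $r_\pm=(1+O(t^{-1/40}))r$, Lemma \ref{lem:Lambda} finishes the proof.
\end{proof}

\section{Splitting rules}
\label{sect:lower}

A \textit{splitting rule} is a family $w=(w_I)_{I\in\cT}$ of $1$-Lipschitz functions on
$[0,\infty)$ that vanish at $0$. It distributes a mass $y$ down the tree:
\[ N^w_{[0,1)}(y)=y,\qquad S^w_I=w_I\circ N^w_I,\qquad
N^w_{I^\pm}=\tfrac12\big(N^w_I\pm S^w_I\big). \]
All the $N^w_I$ are nondecreasing. If each leaf spreads its share uniformly, the mass
to the left of $x$ is $xy+\Phi S^w(x,y)$.

The $U_j$ can be generated from a random splitting rule. Let the $w_I$ be independent
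simple random walks, interpolated linearly. Send the $k$-th point that enters $I$ to
$I^+$ or $I^-$ according to the $k$-th step of $w_I$, and choose positions inside the
leaves independently. Then $S^w=S$ at integer times.

The map $w\mapsto\Phi S^w$ is not linear, but errors made at different levels merely
add. The same principle underlies the approximate range trees of Wei and Yi \cite{WY}.

\begin{lem}
\label{lem:lipschitz}
Let $w,v$ be splitting rules with $|w_I-v_I|\le\beta$ on $[0,N^v_I(n)]$ for every
$I\in\cT$. Then $|\Phi S^w-\Phi S^v|\le m\beta/2$ on $[0,1]\times[0,n]$.
\end{lem}

\begin{proof}
Fix $x$. Let $F^w_I(k)$ be the mass that ends up to the left of $x$ when a mass $k$ is
fed into $I$. The shares of the leaves are nondecreasing in $k$ and add up to $k$,
so $F^w_I$ is nondecreasing and $1$-Lipschitz. It does not depend on $w$ if $I$ is a leaf
or if $x$ is not interior to $I$. Moreover
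\[ F^w_I(k)=F^w_{I^+}(k')+F^w_{I^-}(k-k'),\qquad k'=\tfrac12(k+w_I(k)). \]
The right side is a $1$-Lipschitz function of $k'$, because one term increases and the
other decreases. For $k\le N^v_I(n)$, we may thus replace $k'$ by $\frac12(k+v_I(k))$ at
a cost of $\beta/2$. The two new arguments are at most $N^v_{I^+}(n)$ and $N^v_{I^-}(n)$,
and at most one of the two terms depends on the rule. By induction from the leaves,
$|F^w_I-F^v_I|\le(m-i)\beta/2$ on $[0,N^v_I(n)]$ when $I$ has level $i$.
\end{proof}

Fix a tame vector $\xi$. For each node $y$ of $I$, put $k_I(y)=\lfloor\nu_I(y)\rfloor$.
These integers cut the time axis of $w_I$ into \textit{blocks}, one for each complete
cell, whose lengths are within $h+1$ of $A$. Append a final block of length $3A$.
A family $w$ of walks \textit{matches} $\xi$ if
\[ w_I(k_I(y))-G_I(y)\in[-1,1) \]
for all $I\in\cT$ and all nodes $y$ of $I$. It \textit{follows} $\xi$ if, in addition,
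on each block $w_I$ stays within $3h$ of its value at the start of the block.
The blocks are determined by $\xi$ alone. This is what prevents rounding errors from
accumulating in their lengths.

\begin{lem}
\label{lem:follow}
If $w$ follows a tame vector $\xi$, then any permutation generated from $w$ satisfies
$\disc\sigma\le\sn{\Phi G}+O(mh)$.
\end{lem}

\begin{proof}
Let $v_I$ be the piecewise linear function through the points $(\nu_I(y),G_I(y))$,
where $y$ runs over the nodes of $I$, continued as a constant after the last one.
Its slopes are at most $h/(A-h)\le1$ in absolute value, so $v$ is a splitting rule.
By induction on the level, $N^v_I=\nu_I$ at the nodes of $I$.
Since $N^v_I$ is monotone, $|S^v_I-G_I|\le h$ on $[0,n]$.

Let $d_I$ be the increment of $N^v_I$ between the last node of $I$ and $n$.
The last node of $I^\pm$ is one of the last two nodes of $I$, so
$d_{I^\pm}\le d_I/2+(A+2h)/2\le d_I/2+A$. As $d_{[0,1)}<A$, we get $d_I\le2A$ for all $I$.
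Hence the blocks of $I$ cover $[0,N^v_I(n)]$.
On the block starting at $k_I(y)$, both $w_I$ and $v_I$ are within $O(h)$ of $G_I(y)$.
Lemma \ref{lem:lipschitz} now gives
\[ |\Phi S-\Phi G|\le|\Phi S^w-\Phi S^v|+|\Phi S^v-\Phi G|=O(mh). \]
For a leaf $I$, the number $n_I$ is the increment of $xn+\Phi S(x,n)$ across $I$.
By \eqref{eq:tame}, $\Phi G(\cdot,n)$ has Lipschitz constant at most $mhn/A$.
So $n_I=O(mh)$, and \eqref{eq:disc} applies.
\end{proof}

\begin{prop}
\label{prop:lower}
We have $\log\Pr[\disc\sigma\le\Delta]\ge-\Lambda$ up to a negligible error.
\end{prop}

\begin{proof}
Let $w$ be the family of independent walks, and fix a tame $\xi$.
Because $w_I(k)\equiv k\pmod 2$, matching $\xi$ prescribes exactly one value for the
increment of the walk on the block of each complete cell $R$.
This value $j$ has the parity of the block length $N$, and $|j-\xi_R|\le2$.
Let $\ga_N$ denote the centered normal density of variance $N$.
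By Stirling's formula, the increment equals $j$ with probability
\[ 2\ga_N(j)\,e^{O(1/N+j^4/N^3)}=2\ga_A(\xi_R)\,e^{O(h^3/A^2)}, \]
where we used $|N-A|\le h+1$ and $|\xi_R|\le h$.

Given that $w$ matches $\xi$, the blocks are independent. Their steps are uniformly
shuffled, except in the final blocks, where they are free.
By Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoe},
a block violates the condition for following with probability at most
$6Ae^{-h^2/6A}$. There are $O(V)$ blocks, and $Lh^3/A^2=O(Vt^{-2.7})$. Therefore
\begin{equation}
\label{eq:follow}
\Pr[w\text{ follows }\xi]\ge2^L\,e^{-O(Vt^{-2.7})}\prod_R\ga_A(\xi_R).
\end{equation}

Now fix $w$. The tame vectors that it matches form a set of Lebesgue measure at most
$2^L$. To see this, use the values $G_I(y)$ at positive nodes as coordinates; the Jacobian
is $1$. The integers $k_I(y)$ depend only on the coordinates of the strict ancestors of
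$I$. Once those are fixed, each $G_I(y)$ is confined to an interval of length $2$.

Let $\cG$ be the set of tame $\xi$ with $\sn{\Phi G}\le\Delta'$, where
$\Delta'=\Delta-O(mh)$ is chosen so that Lemma \ref{lem:follow} yields
$\disc\sigma\le\Delta$. By Fubini's theorem and \eqref{eq:follow},
\[ \Pr[\disc\sigma\le\Delta]\ge2^{-L}\int_{\cG}\Pr[w\text{ follows }\xi]\,d\xi
\ge e^{-O(Vt^{-2.7})}\Pr[\xi\in\cG]. \]
Lemma \ref{lem:truncate} estimates the last factor.
\end{proof}

\section{Local equidistribution}
\label{sect:local}

Let $A'$ be the power of $2$ in $[t^9,2t^9)$. For $Q\in\{A,A'\}$, we measure the imbalance
of the $Q$-cells of all levels, and that of the strips, by
\begin{align*}
E_Q&=\sum_{R\text{ complete}}|N(R)-Q|+\sum_{R\text{ incomplete}}(N(R)-Q)_+,\\
T_Q&=\sum_{I\in\cT,\ n|I|\ge Q}\big|n_I-n|I|\big|+\sum_{I\in\cT,\ n|I|<Q}(n_I-Q)_+.
\end{align*}
Call the sample \textit{regular} if $T_Q\le VQ^{-1/4}$ for both values of $Q$ and
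$n_I\le mh$ for every leaf.

\begin{lem}
\label{lem:regular}
Regularity is independent of $\sigma$ and has probability $1-O(t^{-0.4})$.
\end{lem}

\begin{proof}
It depends only on the set $\{U_j\}$. The variance of $n_I$ is at most its mean
$\lambda=n|I|$. If $\lambda\ge Q/2$, the term of $T_Q$ indexed by $I$ is at most
$|n_I-\lambda|$; otherwise it is at most $(n_I-\lambda)^2/2Q$.
In both cases its expectation is at most $2\lambda/\sqrt Q$.
So $\EE\, T_Q\le2V/\sqrt Q$, and Markov's inequality applies.
The condition on the leaves fails with probability at most $2^m/(mh)!$.
\end{proof}

The next lemma is deterministic. It uses the Riesz product from Hal\'asz's proof of
Schmidt's theorem \cite{Hal}, averaged over translations.

\begin{lem}
\label{lem:halasz}
If the sample is regular and $\disc\sigma\le\Delta$, then
$E_Q=O(V(t/Q)^{1/4})$ for $Q\in\{A,A'\}$. That is,
\[ E_A=O(Vt^{-0.225}),\qquad E_{A'}=O(Vt^{-2}). \]
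\end{lem}

\begin{proof}
Define a signed measure $\mu$ on the torus $(\RR/\ZZ)^2$ as follows.
Spread a unit mass over each of the $n$ squares of side $1/n$ with upper right corner
$(\sigma(j)/n,j/n)$, and subtract $n$ times Lebesgue measure.
The distribution function of $\mu$ is the bilinear interpolation of $D$, which vanishes on
the boundary of the unit square. So every product of two arcs has $\mu$-measure at most
$4\Delta$ in absolute value. Also, $|\mu|$ gives mass at most $2n\delta$ to any horizontal or
vertical strip of width $\delta$.

Passing to ranks turns a $Q$-cell $R=I\times J$ into a rectangle $\tilde R$ of the torus with
$\mu(\tilde R)=N(R)-n_I|J|/n$. By the triangle inequality,
\begin{equation}
\label{eq:EQ}
E_Q\le T_Q+\sum_{i:\,Q2^i\le n}\ \sum_{R\text{ of level }i}|\mu(\tilde R)|.
\end{equation}
We may thus assume $Q\le n$. Write $Q=2^a$ and set
\[ d=\lfloor\tfrac14\log_2(Q/t)\rfloor\ge1,\qquad\gamma=2^{-d},\qquad
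\ell=m-a+2d<m. \]

Let $\mu'$ be a translate of $\mu$, and put $D'(u,v)=\mu'([0,u]\times[0,v])$, so that
$|D'|\le4\Delta$. For a dyadic box $B=I_1\times I_2$, let $\chi_B$ be its product Haar function,
with values $\pm1$ on $B$, and let $\varphi_B=\varphi_{I_1}\otimes\varphi_{I_2}$.
Fubini's theorem gives
\[ \int D'\chi_B=|B|\int\varphi_B\,d\mu'. \]
For $0\le i\le\ell$, let $\rho_i=\sum\pm\chi_B$, the sum being over the boxes with sides
$2^{-i}\times2^{i-\ell}$. Choose the signs so that every term has nonnegative integral against
$D'$. For $i_1<\cdots<i_p$, the product $\rho_{i_1}\cdots\rho_{i_p}$ is a sum $\sum\pm\chi_B$ over the
boxes with sides $2^{-i_p}\times2^{i_1-\ell}$. It has mean zero, and its integral against $D'$
is at most $2^{-\ell-(i_p-i_1)}n/2$ in absolute value.

It follows that $\Psi=\prod_{i=0}^\ell(1+\gamma\rho_i)$ is nonnegative with integral $1$, whence
$\int D'\Psi\le4\Delta$. The constant term of $\Psi$ contributes at most $4\Delta$ in absolute
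value to this integral. The terms of degree at least $2$ contribute at most
\[ m\sum_{k\ge1}\gamma^2(1+\gamma)^{k-1}\,2^{-\ell-k}\,\frac n2\le\gamma^2V2^{-\ell}. \]
The linear terms therefore satisfy
\[ \sum_{|B|=2^{-\ell}}\Big|\int\varphi_B\,d\mu'\Big|\le\frac{8\Delta2^\ell}{\gamma}+\gamma V
=O(\gamma V), \]
since $\Delta2^\ell\le2Vt/(Q\gamma^2)$ and $t/Q\le\gamma^4$.
Let $\psi_i$ be the probability density $16\cdot2^\ell\varphi_B$, for a box $B$ with sides
$2^{-i}\times2^{i-\ell}$ moved so as to be centered at the origin.
Averaging the last estimate over all translates gives
\begin{equation}
\label{eq:smooth}
\sum_{i=0}^\ell\|\psi_i*\mu\|_{L^1}=O(\gamma V).
\end{equation}

Fix a level $i$ with $Q2^i\le n$; then $i+d\le\ell$. The rectangles $\tilde R$ of this level
are cut out by at most $2^i$ vertical and $2^{m-a-i}$ horizontal lines.
Surround these lines by strips of widths $2^{-i-d}$ and $2^{i+d-\ell}$, respectively.
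The widths add up to at most $2\gamma$. Convolution with $\psi_{i+d}$ keeps the mass that lies
outside the strips inside its own rectangle. Hence
\[ \sum_{R\text{ of level }i}|\mu(\tilde R)|\le\|\psi_{i+d}*\mu\|_{L^1}+8\gamma n. \]
Sum over $i$ and use \eqref{eq:EQ} and \eqref{eq:smooth}.
\end{proof}

We also need to control tight clusters of points. Call a $1$-cell $R$ \textit{crowded} if
$N(R)>h$, and let $H$ be the sum of $N(R)$ over the crowded $1$-cells of all levels.
Call an event \textit{rare} if its probability is $O(\exp(-Vt^{-1.99}))$.
By \eqref{eq:size}, a rare event has probability at most $e^{-\Lambda}/t$ once $t_0$ is large.

\begin{lem}
\label{lem:crowded}
Outside a rare event, $H\le2E_{A'}+Vt^{-3/2}$.
\end{lem}

\begin{proof}
Write $A'=2^k$. For a $1$-cell $R=I\times J$ of level $i$, let $R^\ast=I^\ast\times J$, where
$I^\ast\supseteq I$ has level $(i-k)_+$. Then $R^\ast$ is a disjoint union of $|I^\ast|/|I|$ congruent
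$1$-cells of level $i$. Say that $R$ is \textit{exceptional} if $N(R^\ast)>2|I^\ast|/|I|$.
This cannot happen if $i\le k$, for then $N(R^\ast)=|J|\le2^i$.
If $i>k$, it means that $R^\ast$ is an $A'$-cell with $N(R^\ast)>2A'$, so that
$N(R^\ast)\le2(N(R^\ast)-A')$. Exceptional cells thus contribute at most $2E_{A'}$ to $H$.

Let $H_i$ be the contribution of the other $1$-cells of level $i$; there are at most $2n$ of
them. Condition on the first $(i-k)_+$ binary digits of all the $U_j$.
The points of each $R^\ast$ then fall independently and uniformly into its $1$-cells.
So distinct nonexceptional cells contain prescribed numbers $j_1,j_2,\ldots$ of points with
probability at most $\prod_p2^{j_p}/j_p!$. Expanding the product
$\prod_R(1+e^{N(R)}\mathbf 1_{N(R)>h})$, we see that the conditional expectation of $e^{H_i}$ is
at most
\[ \Big(1+\sum_{j>h}\frac{(2e)^j}{j!}\Big)^{2n}\le\exp(2ne^{-h}). \]
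Since $H_i$ depends only on the first $i$ digits, these bounds multiply along each residue
class of $i$ modulo $k$. Convexity then gives
$\EE\exp(\frac1k\sum_iH_i)\le\exp(2Ve^{-h})$.
As $k=O(\log t)$, Markov's inequality shows that the event $\sum_iH_i>Vt^{-3/2}$ is rare.
\end{proof}

\section{Coding the error}
\label{sect:upper}

We now couple the sample with the Brownian motions. Tusn\'ady's lemma \cite{BM} states that,
if a sum $X$ of $N$ fair signs is obtained from a standard normal variable $g$ by the quantile
transformation, then
\begin{equation}
\label{eq:tusnady}
|X-\sqrt N g|\le2+g^2/4.
\end{equation}
Generate the binary digits of the $U_j$ level by level. The first $i$ digits determine which
points lie in each cell $R$ of level $i$. The next digits of these points are the steps of $S_I$
in $R$. If $R$ is complete, obtain the sum $X_R$ of these $N(R)$ steps from
$g_R=\xi_R/\sqrt A$ by the quantile transformation, and arrange the steps uniformly given their
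sum. All other digits are chosen by independent coin tosses.
Each $g_R$ is independent of the earlier levels, so the $U_j$ are independent and uniform.

Put $M=Vt^{-2.025}$, and call the sample \textit{good} if it is regular and
$\disc\sigma\le\Delta$. We write $\TV$ for total variation on $\{0,\ldots,n\}$.

\begin{lem}
\label{lem:variation}
Outside a rare event, for a good sample there are functions $z_I:\{0,\ldots,n\}\to\ZZ$ with
$z_I(0)=0$,
\[ |S_I-G_I-hz_I|\le2h\quad(I\in\cT),\qquad\sum_{I\in\cT}\TV(z_I)=O(M). \]
\end{lem}

\begin{proof}
Since $\EE\, e^{g_R^2/4}=\sqrt2$ and $L\le V/A$, the event $\sum g_R^2>10V/A$ has probability at
most $e^{-V/A}$, so it is rare. Outside it, \eqref{eq:tusnady}, the inequality
$(\sqrt N-\sqrt A)^2\le|N-A|$, Cauchy--Schwarz and Lemma \ref{lem:halasz} give
\begin{equation}
\label{eq:errors}
\sum_{R\text{ complete}}|X_R-\xi_R|\le\sqrt{10E_AV/A}+O(V/A)=O(Vt^{-1.0625})=O(hM).
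\end{equation}

In each cell, complete or not, divide the steps of $S_I$ into consecutive \textit{runs}.
A run is \textit{finished} when the sum of its steps reaches $\pm h$; the last run of a cell may
be left unfinished. A cell contains at most $(N(R)-A)_+/A$ runs of more than $2A$ steps.
For a good sample, the total number of these long runs is at most $E_A/A=O(M)$.

To count the short ones, reveal the $V$ steps level by level and cell by cell, without looking at
the Gaussian variables. They are independent fair signs. At most $V$ runs begin, and each is
finished within $2A$ steps with conditional probability at most $p=2e^{-h^2/4A}$.
The number of short finished runs is therefore dominated by a binomial variable with parameters
$V$ and $p$. It exceeds $M$ with probability at most
\[ (eVp/M)^M\le\exp(-Mh^2/8A), \]
and this event is rare. Outside it there are $O(M)$ finished runs in all.

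Given $b$, let $y$ be the last node of $I$ not exceeding $b$. Define $u_I(b)$ as the sum of
$X_R-\xi_R$ over the complete cells in $I\times(0,y]$, plus the displacements $\pm h$ of the runs
finished during $(y,b]$. Then $|S_I-G_I-u_I|\le h$. Each finished run contributes at most $2h$ to
the variation, so $\sum_I\TV(u_I)=O(hM)$ by \eqref{eq:errors}.
Finally, let $hz_I(b)$ be the last multiple of $h$ visited up to time $b$ by the linear
interpolation of $u_I$. Then $|u_I-hz_I|\le h$ and $\TV(z_I)\le\TV(u_I)/h$.
\end{proof}

Recording the position of each jump of $z_I$ would cost about $\log n$ bits, which is too much
when $t$ is bounded. We reduce the cost to $O(\log t)$ by letting each interval inherit its
admissible positions from its parent, much as in a range tree \cite{WY}.

\begin{lem}
\label{lem:code}
There is a nonrandom finite set $\cE$ of families $\varepsilon=(\varepsilon_I)_{I\in\cT}$, with
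$\log|\cE|=O(M\log t)$, which has the following property. Outside a rare event, for a good sample
some $\varepsilon\in\cE$ satisfies $|S_I-G_I-\varepsilon_I|\le3h$ on $\{0,\ldots,n\}$ for all $I\in\cT$.
\end{lem}

\begin{proof}
Discard the rare events of Lemmas \ref{lem:crowded} and \ref{lem:variation}, and suppose that
the sample is good. Then $H=O(Vt^{-3/2})$.
Let $\Gamma_i$ consist of $n$ and the multiples of $2^i$ in $[0,n]$.
For $I\in\cT$ of level $i$ we choose a set $P_I\supseteq\Gamma_i$ such that
$N(I\times(y,y'])\le h$ whenever $y<y'$ are consecutive elements of $P_I$.
For the root, take $\{0,\ldots,n\}$. For any other $I$, the set chosen for its parent has both
properties; let $P_I$ be a minimal subset of it that still has them.

Call the elements of $P_I\setminus\Gamma_i$ \textit{extra}. By minimality, the two gaps adjacent to
an extra element together contain more than $h$ points. Both gaps lie in one $1$-cell, which is
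therefore crowded. So there are at most $2H/h\le M$ extra elements in all, and
$\sum_I|P_I|\le V+4n+M\le3V$.

Let $\pi_I(b)$ be the last element of $P_I$ not exceeding $b$, and put
$\varepsilon_I=hz_I\circ\pi_I$. The nodes of $I$ belong to $\Gamma_i$, so $G_I\circ\pi_I=G_I$.
Also $|S_I\circ\pi_I-S_I|\le h$. Hence $|S_I-G_I-\varepsilon_I|\le3h$.

It remains to count the possible families $\varepsilon$. To describe the sets $P_I$, go down the tree
in a fixed order. For each $I$ other than the root, record which elements of its parent's set are
extra in $P_I$. This produces a binary word of length at most $6V$ with at most $M$ ones.
Given the sets, $\varepsilon$ is determined by the increments of the $z_I$ between consecutive
elements of $P_I$. These are at most $3V$ integers whose absolute values add up to $O(M)$.
Pad both lists with zeros. For any $x>0$, the number of vectors in $\ZZ^k$ of $\ell^1$ norm at most
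$x$ is at most
\[ \binom{2k+\lfloor x\rfloor}{\lfloor x\rfloor}\le\Big(\frac{e(2k+x)}{x}\Big)^x. \]
Since $V/M=t^{2.025}$, each list has $\exp(O(M\log t))$ possible values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
For a good sample, \eqref{eq:disc} gives $\sn{\Phi S}\le\Delta+2mh$.
The family $\varepsilon$ of Lemma \ref{lem:code} then satisfies
$\sn{\Phi G+\Phi\varepsilon}\le\Delta+5mh$.
We combine this covering with Anderson's inequality, in the manner of Kuelbs and Li \cite{KL}:
\begin{align*}
\Pr[\text{good}]
&\le\frac{e^{-\Lambda}}t+\sum_{\varepsilon\in\cE}\Pr[\sn{\Phi G+\Phi\varepsilon}\le\Delta+5mh]\\
&\le\frac{e^{-\Lambda}}t+|\cE|\,\Pr[\sn{\Phi G}\le\Delta+5mh].
\end{align*}
By Lemma \ref{lem:regular}, the left side is $(1-O(t^{-0.4}))\Pr[\disc\sigma\le\Delta]$.
The quantity $\log|\cE|$ is negligible. Lemma \ref{lem:truncate} thus gives
$\log\Pr[\disc\sigma\le\Delta]\le-\Lambda$ up to a negligible error.
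Proposition \ref{prop:lower} is the opposite inequality.
For $t_0$ large, both errors are smaller than $t^{-1/50}\Lambda$.
\end{proof}

\section{Logarithmic discrepancy}
\label{sect:entropy}

We release the notation fixed in Section \ref{sect:dyadic}.
Theorem \ref{theo:entropy} requires one more ingredient, a product construction. It is a version of
the classical digit constructions of nets and of Faure's permuted van der Corput sequences
\cite{Fau}, arranged so as to work for every $n$.

\begin{lem}
\label{lem:product}
Let $2\le p\le n$, $q=\lfloor n/p\rfloor$, $a_u=\lfloor un/p\rfloor$ and $n_u=a_u-a_{u-1}$.
If $\Delta_1\ge0$ and $\Delta_2\ge p$, then
\[ Z_n(\Delta_1+\Delta_2+1)\ge Z_p(\Delta_1)^q\prod_{u=1}^pZ_{n_u}(\Delta_2). \]
\end{lem}

\begin{proof}
Choose permutations $\beta_0,\ldots,\beta_{q-1}$ of $p$ symbols with discrepancy at most $\Delta_1$, and
permutations $\alpha_u$ of $n_u$ symbols with discrepancy at most $\Delta_2$.
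For $0\le v<q$ and $1\le j\le p$, assign the position $vp+j$ to group $\beta_v(j)$.
Assign the remaining $n-pq$ positions, in order, to the groups with $n_u=q+1$.
Let $\sigma$ send the $i$-th position of group $u$ to $a_{u-1}+\alpha_u(i)$.
Different choices give different permutations.

For $a=a_{u-1}+a'$ with $0\le a'\le n_u$, and $b'=C_{a_u,b}-C_{a_{u-1},b}$, we have
\[ D_{a,b}=\Big(1-\frac{a'}{n_u}\Big)D_{a_{u-1},b}+\frac{a'}{n_u}D_{a_u,b}+D^{\alpha_u}_{a',b'}. \]
If $b=vp+j\le pq$, then $C_{a_u,b}=ub/p+D^{\beta_v}_{u,j}$ and $|a_ub/n-ub/p|\le1$ for all $u$.
So $|D_{a,b}|\le\Delta_1+1+\Delta_2$. If $b>pq$, then $|D_{a,b}|\le n-b<p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:entropy}]
Let $s_-(t)$ and $s_+(t)$ be the lower and upper limits of $\log Z_n(t\log n)/(n\log n)$, with
$\log0=-\infty$. Whenever $p\ge2$ and $Z_p(\delta)\ge1$, call the pair
\[ (\tau,\zeta)=\Big(\frac{\delta+1}{\log p},\ \frac{\log Z_p(\delta)}{p\log p}\Big) \]
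\textit{attained}. We claim that, for attained pairs $(\tau,\zeta)$ and $(\tau',\zeta')$ and
$\lambda\in[0,1]$,
\begin{equation}
\label{eq:mix}
s_-(t)\ge\lambda\zeta+(1-\lambda)\zeta'\quad\text{whenever}\quad t>\lambda\tau+(1-\lambda)\tau'.
\end{equation}
Apply Lemma \ref{lem:product} recursively, for $\lfloor\lambda\log_pn\rfloor$ rounds with
$(p,\delta)$ and then for $\lfloor(1-\lambda)\log_{p'}n\rfloor$ rounds with $(p',\delta')$.
Let $(p_j,\delta_j)$ be the parameters of round $j$. After that round, each group has size
$n/(p_1\cdots p_j)$, rounded up or down. The final groups have bounded size, hence bounded
discrepancy. Round $j$ contributes at least $n/p_j-p_1\cdots p_{j-1}$ factors $Z_{p_j}(\delta_j)$, and
$\sum_jp_1\cdots p_{j-1}\le n$. With constants depending on $p$ and $p'$, we obtain
\[ \log Z_n\Big(\sum_j(\delta_j+1)+O(1)\Big)\ge n\sum_j\frac{\log Z_{p_j}(\delta_j)}{p_j}-O(n), \]
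which proves \eqref{eq:mix}.

Define $t_\ast$ as the lower limit of $\min_\sigma\disc\sigma/\log n$.
It is finite by \eqref{eq:mix}. It is positive by Schmidt's theorem, which says that any $n$ points in
the unit square have unnormalized star discrepancy at least $c\log n$.
For $t>t_\ast$ there is an attained pair with $\tau<t$, so $s_-(t)\ge0$.
Thus $t_\ast$ is a limit.

For $t_1>t_\ast$, the point $(t_1,s_+(t_1))$ is a limit of attained pairs. So, for
$t_1,t_2>t_\ast$, \eqref{eq:mix} yields
\[ s_-(t)\ge\lambda s_+(t_1)+(1-\lambda)s_+(t_2)\quad\text{whenever}\quad
t>\lambda t_1+(1-\lambda)t_2. \]
It follows that $s(t)=\lim_{t'\downarrow t}s_+(t')$ is concave, and hence continuous, on
$(t_\ast,\infty)$. It also follows that
\[ s(t-2\epsilon)\le s_+(t-\epsilon)\le s_-(t)\le s_+(t)\le s(t) \]
for small $\epsilon>0$. Therefore $s_-=s_+=s$ on $(t_\ast,\infty)$.

Now put $k(r)=r^2\Lambda(r)/\log^3(r^{-2})$. By Lemma \ref{lem:Lambda}, the limit points of $k(r)$ as
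$r\to0$ lie in a compact subset of $(0,\infty)$. Fix $t>\max(t_0,t_\ast)$ and let
$r_n=t\log n/\sqrt n$. Since $r_{n+1}/r_n\to1$, the same lemma shows that the sequence $k(r_n)$ has
exactly these limit points. Also $\Lambda(r_n)\sim k(r_n)\,t^{-2}n\log n$.
By Theorem \ref{theo:main}, every limit point $\kappa$ satisfies
\[ \big|t^2(1-s(t))-\kappa\big|\le t^{-1/50}\kappa. \]
Letting $t\to\infty$ shows that there is only one limit point, and (b) follows.
Substituting $k(r)\to\kappa$ into Theorem \ref{theo:main} gives (c).

Finally, $s$ is nonnegative, nondecreasing and concave, and by (b) it is not eventually constant.
It is therefore strictly increasing, with values in $(0,1)$. This completes (a).
\end{proof}

\section{Birkhoff copulas}
\label{sect:birkhoff}

A \textit{Birkhoff copula} is the matrix of partial sums of a doubly stochastic matrix.
Freire, Saldanha and Tomei \cite{FST} conjectured that, for a uniformly random Birkhoff copula, the
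difference $D$ approaches $f$ with no normalization. Let $\Lambda_n(r)$ be minus the logarithm of the
probability that $\max|D_{a,b}|\le r$ in this model.
The natural mesh of $D$ is now $1/n$. Theorem \ref{theo:main} might therefore suggest that
$\Lambda_n(n^{-\theta})\sim\Lambda(n^{-\theta})$ for all $\theta\in(0,1)$. This is false.

\begin{prop}
\label{prop:birkhoff}
For integers $p\ge2$ and $q\ge1$, and for $r\ge1/p$,
\[ \Lambda_{pq}(r/q)\le q^2\big(\Lambda_p(r)+O(p\log p)\big). \]
Consequently, $\Lambda_n(n^{-\theta})\sim\Lambda(n^{-\theta})$ fails for at least one of
$\theta=1/2$ and $\theta=3/4$.
\end{prop}

\begin{proof}
Use the coordinates $Y_{a,b}=nD_{a,b}$, $0<a,b<n$, with zero boundary values.
Birkhoff copulas are then described by the inequalities
\[ Y_{a,b}-Y_{a-1,b}-Y_{a,b-1}+Y_{a-1,b-1}\ge-1,\qquad 1\le a,b\le n. \]
By the formula of Canfield and McKay \cite{CM}, this polytope has volume
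$\exp(n^2+O(n\log n))$ in these coordinates.
Let $\cK_n$ be its intersection with the cube $|Y_{a,b}|\le pr$, and take $n=pq$.

Call a coordinate \textit{special} if $p$ divides $a$ or $b$. There are at most $2q^2p$ of these.
The slice of $\cK_n$ on which they vanish is a product of $q^2$ copies of $\cK_p$.
Since $pr\ge1$, the body $\cK_n$ also contains the cube $|Y_{a,b}|\le1/4$.
By convexity, whenever the special coordinates are at most $1/(4p)$ in absolute value, the
corresponding slice contains the central slice scaled by $1-1/p$. Therefore
\[ \operatorname{Vol}\cK_n\ge(2p)^{-2q^2p}\,(1-1/p)^{n^2}\,(\operatorname{Vol}\cK_p)^{q^2}. \]
Dividing by the volumes of the full polytopes gives the inequality, because
$n\log n=O(q^2p\log p)$.

Take $q=p$ and $r=p^{-1/2}$. From Section \ref{sect:entropy} we have
$\Lambda(p^{-1/2})\sim\kappa p\log^3p$ and $\Lambda(p^{-3/2})\sim27\kappa p^3\log^3p$.
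If the equivalence holds for $\theta=1/2$, then along $n=p^2$ we get
$\Lambda_n(n^{-3/4})\le(\frac1{27}+o(1))\,\Lambda(n^{-3/4})$.
\end{proof}

The block construction suggests that $\Lambda_n(n^{-\theta})/\Lambda(n^{-\theta})$ tends to $1$ for
$0<\theta\le1/2$ and to $((1-\theta)/\theta)^3$ for $1/2<\theta<1$. We leave this as a conjecture.

\end{document}
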